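# The Price of a Basis in A-Optimal Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heteroscedastic A-optimal design is simplest when the covariates form a basis of $\mathbb R^d$: the optimal allocation is explicit, and it can be learned with regret $\widetilde O(T^{-2})$. We ask how much is lost when a problem with $K>d$ covariates is reduced to this case. Let $m=\min(K-d,d)$. Selecting the best $d$ covariates can multiply the loss by $c\sqrt m$. Pooling the responses into $d$ weighted sums is much cheaper. We give a deterministic construction that loses a factor at most $1+10m/d^{2/3}$, and we prove that this is optimal up to a factor $O(\log^{5/3}d)$. Thus $o(d^{2/3})$ surplus covariates can be absorbed at no asymptotic cost, and the worst-case price of a pooled basis is $\widetilde\Theta(d^{1/3})$. With $d+r$ pooled experiments the price is $\widetilde\Theta(1+m/(r+d^{2/3}))$. For pairwise comparisons, the worst-case price of selecting a basis is $\Theta(\log d)$.

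## 1 Introduction and related work

Estimating $d$ parameters takes at least $d$ different experiments, and there are good reasons to use no more. The estimate is then the solution of a square linear system, so no variances are needed to weigh conflicting measurements. The error also splits into one term per experiment, which makes the budget easy to allocate. An optimal design, however, may need many more than $d$ experiments, and one would like to know what this simplicity costs.

The question is raised by the results of Fontaine, Perrault, Valko and Perchet (2019) on online A-optimal design. Their agent queries $K$ covariates of $\mathbb R^d$ with unknown and unequal noise variances. For $K=d$ they obtain a closed form for the loss and a regret $\widetilde O(T^{-2})$. For $K>d$ the closed form disappears and the regret can be as large as $T^{-3/2}$. It is tempting to turn the second case into the first. One can *select* $d$ covariates and drop the others. One can also *pool*: split the queries into $d$ groups and record one weighted sum per group, as in the grouping method of Wald (1940).

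For other criteria the answer is classical. A single linear form is estimated optimally from at most $d$ covariates (Elfving, 1952), and the Cauchy–Binet formula shows that some basis has D-efficiency at least $1/e$. For the A-criterion, subset selection (de Hoog and Mattheij, 2007; Avron and Boutsidis, 2013) and proportional volume sampling (Nikolov et al., 2019) show that $d+r$ covariates lose a factor at most $1+m/(r+1)$. The corresponding lower bounds concern designs whose runs have equal weight. They do not apply here, since our agent may reallocate the budget.

Pooling leads to convex geometry, because a pooled basis is a cross-polytope inscribed in a convex body. The closest work concerns the largest Banach–Mazur distance to the cross-polytope (Szarek, 1990; Giannopoulos, 1995; Tikhomirov, 2019). Friedland (2026) bounds this distance from below through a quantity that is exactly the square root of our pooled loss. In our terms, his estimate gives a price of order at least $(d/\log d)^{1/4}$ for $K=2d$.

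The distance is now known to be $d^{2/3}$ up to logarithms: see Friedland, Naor and Youssef (2026) for the upper bound, and the survey of Lassak and Szarek (2026, Section 7.2) for the lower bound. Neither statement determines our price. We have not consulted the proof of that lower bound, which may control the same quantity. We therefore claim no priority for the exponent in the special case $r=0$, $K\asymp d$ of our estimate of the Gaussian pooled loss, nor for its consequences for the distance.

In this work we determine the price of pooling for all $d$, $K$ and $r$ up to a logarithmic factor, and up to constants when $r\ge d^{2/3}\log^{5/3}(2d)$. We also determine the price of selection when $r\ge\sqrt m$, and for pairwise comparisons. For exactly $d$ experiments the worst-case prices are as follows.

| Covariates | Selection | Pooling |
|---|---|---|
| $K=d+1$ | $2d/(d+1)$ | $1+O(d^{-2/3})$ |
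| $K-d=o(d^{2/3})$ | at least $c\sqrt{K-d}$ | $1+o(1)$ |
| $K\ge 2d$ | between $c\sqrt d$ and $d$ | $\widetilde\Theta(d^{1/3})$ |
| pairwise comparisons | $\Theta(\log d)$ | $O(\log d)$ |

## 2 Setting and description of the problem

### 2.1 Selected and pooled experiments

The covariates $X_1,\dots,X_K$ span $\mathbb R^d$. A query of $X_k$ returns $X_k^\top\beta^\star+\varepsilon$, with independent centered noise of variance $\sigma_k^2>0$. Let $V$ be the $d\times K$ matrix with columns $v_k=X_k/\sigma_k$. Any matrix of rank $d$ with nonzero columns arises in this way from covariates of unit norm. For $p$ in the simplex $\Delta^K$, set
$$\Omega(p)=\sum_k p_kv_kv_k^\top,\qquad L(p)=\operatorname{Tr}\Omega(p)^{-1},\qquad L^\star=\min_pL(p).$$
A singular matrix has infinite loss. Spending $T$ queries in proportions $p$ gives mean squared error $L(p)/T$. As usual, we ignore the rounding of sample sizes.

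The partial derivatives of $L$ are $-\|\Omega(p)^{-1}v_k\|^2$, and their $p$-average is $-L(p)$. An optimal $p$ therefore satisfies
$$\|\Omega(p)^{-1}v_k\|^2=L^\star\quad\text{whenever }p_k>0. \tag{1}$$
These are the contact points of the ellipsoid in Proposition 4 of Fontaine et al. (2019). When $K=d$, their Lemma 1 gives
$$\sqrt{L^\star}=\sum_k\sigma_k\|X_k^*\|, \tag{2}$$
where $(X_k^*)$ is the basis dual to $(X_k)$.

We now describe a pooled experiment. Take $x\in\mathbb R^K$ with $\|x\|_1\le1$. Out of $n$ queries, spend $n|x_k|$ on $X_k$. Multiply these responses by $\operatorname{sign}(x_k)/(n\sigma_k)$ and add everything. The sum has mean $(Vx)^\top\beta^\star$ and variance at most $1/n$. It is as good as $n$ queries of a covariate $Vx$ with unit variance.

No linear pooling does better. Suppose that $\sum_{i\le n}c_iY_i$ has variance $1/n$, where $Y_i$ is a response of covariate $k_i$. Its mean is $(Vx)^\top\beta^\star$ with $x_k=\sigma_k\sum_{i:k_i=k}c_i$, and $\|x\|_1\le 1$ by Cauchy–Schwarz. The pooled covariates thus form the Elfving set
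$$\mathcal E=\operatorname{conv}\{\pm v_1,\dots,\pm v_K\}.$$

### 2.2 Definition of the price

For $s\ge d$, let $L_s^{\rm sel}$ be the minimum of $L(p)$ over designs with at most $s$ nonzero coordinates. Let $L_s^{\rm pool}$ be the infimum of $\operatorname{Tr}(\sum_jw_ju_ju_j^\top)^{-1}$ over $u_1,\dots,u_s\in\mathcal E$ and $w\in\Delta^s$. Since $(Vx)(Vx)^\top\preccurlyeq\sum_k|x_k|v_kv_k^\top$ when $\|x\|_1\le1$, we have $L^\star\le L_s^{\rm pool}\le L_s^{\rm sel}$.

Write $u_j=Vx_j$ and let $A$ have columns $A_j=\sqrt{w_j}\,x_j$. By homogeneity,
$$L_s^{\rm pool}=\inf_{A\in\mathbb R^{K\times s}}\|A\|_{1,2}^2\operatorname{Tr}(VAA^\top V^\top)^{-1},\qquad \|A\|_{1,2}^2=\sum_j\|A_j\|_1^2. \tag{3}$$

**Definition 1.** For $K>d$ and an integer $r\ge0$, the prices of selection and of pooling are
$$\rho^{\rm sel}(d,K,r)=\sup_V\frac{L^{\rm sel}_{d+r}}{L^\star},\qquad \rho^{\rm pool}(d,K,r)=\sup_V\frac{L^{\rm pool}_{d+r}}{L^\star}.$$

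Throughout, $m=\min(K-d,d)$ and $H=\sum_{i\le d}1/i$. The letters $c$ and $C$ denote positive absolute constants.

## 3 A naive reduction by selection

The baseline removes covariates one at a time. It is the greedy method of de Hoog and Mattheij (2007), with the design optimized again after each removal.

> **Algorithm 1 (selection).** While more than $d+r$ covariates remain, delete the one whose removal increases the optimal loss the least.

**Proposition 1.** *If $d+r\le K$, Algorithm 1 multiplies the optimal loss by at most*
$$\frac{d+r}{K}\cdot\frac{K-d+1}{r+1}\le 1+\frac m{r+1}.$$

For $K=d+1$ and $r=0$ the first bound is $2d/(d+1)$. The regular simplex attains it, so even one surplus covariate has a constant cost. The next theorem shows that the cost grows polynomially with the surplus, however the budget is reallocated.

**Theorem 1.** *For all $K>d$ and $r\ge0$,*
$$c\Big(1+\frac m{r+\sqrt m}\Big)\le\rho^{\rm sel}(d,K,r)\le1+\frac m{r+1}.$$

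These statements are proved in Appendix A.

## 4 A cheaper reduction by pooling

### 4.1 Description of the algorithm

A selected basis is poor because it has a few small singular values. After whitening, the corresponding directions lie in the span of the discarded covariates. We can therefore repair them by mixing a little of the discarded covariates into each retained one. The mixing costs budget, so we lift the singular values only to a level $\zeta<1$. Repairing a well-chosen subset is also the principle of the Banach–Mazur upper bound of Giannopoulos (1995).

> **Algorithm 2 (pooling).** The input is a problem with $d+h$ covariates. Set $\zeta=d^{-1/6}$.
>
> 1. Compute an optimal design $p$. Put $P=\operatorname{diag}(p)$ and $F=\Omega(p)^{-1/2}VP^{1/2}$.
> 2. Let $R$ index the $h$ smallest weights, and let $S$ index the other $d$.
> 3. Compute a singular value decomposition $F_S=\sum_{i\le d}s_i\theta_i\phi_i^\top$.
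> 4. Put $Z=\displaystyle\sum_{i:\,s_i<\zeta}\frac{\zeta-s_i}{1-s_i^2}\,F_R^\top\theta_i\phi_i^\top$.
> 5. Return $A=P^{1/2}\begin{pmatrix}I_d\\ Z\end{pmatrix}$, with rows ordered as $S,R$.

### 4.2 Analysis of the algorithm

**Proposition 2.** *The output of Algorithm 2 satisfies*
$$\|A\|_{1,2}^2\operatorname{Tr}(VAA^\top V^\top)^{-1}\le\Big(1+\frac h{d^{2/3}}\Big)^3L^\star.$$

The proof is in Appendix B. The bound involves neither the conditioning of the covariates nor the ratios of the variances. The reason is (1): at the optimum, a covariate's share of the error equals its share of the budget.

**Theorem 2.** *For all $K>d$ and $r\ge0$,*
$$\rho^{\rm pool}(d,K,0)\le1+\frac{10m}{d^{2/3}}\qquad\text{and}\qquad\rho^{\rm pool}(d,K,r)\le1+\frac{11m}{r+d^{2/3}}.$$

*Proof.* Let $x=m/d^{2/3}$. If $K-d\le d^{2/3}$, then $x\le1$ and Proposition 2 gives the factor $(1+x)^3\le1+7x$.

Otherwise $x\ge1$. Run Algorithm 1 down to $d+h$ covariates with $h=\lfloor d^{2/3}/2\rfloor$, and then run Algorithm 2. The total factor is at most $(1+2x)(3/2)^3\le1+10x$.

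The second bound follows from the first and from Proposition 1, since
$$\min\Big(\frac m{r+1},\frac{10m}{d^{2/3}}\Big)\le\frac{11m}{r+d^{2/3}}.\qquad\square$$

## 5 A matching lower bound

In this section $V$ has independent standard Gaussian entries. We must show that $VA$ has many small singular values for every $A$ of bounded cost, although $A$ is chosen after seeing $V$.

### 5.1 Concentration of smoothed determinants

Let $G$ be an independent $d\times d$ standard Gaussian matrix. For $U\in\mathbb R^{d\times d}$, $B\in\mathbb R^{K\times d}$ and $b\ge0$, define
$$\Psi_b(U)=\mathbb E_G\det(U+\sqrt b\,G)^2,\qquad D_b(B)=d!\,\det(B^\top B+bI).$$
Then $D_b(B)$ is the mean of $\Psi_b(VB)$. Rapid growth of $\Psi_b(U)$ in $b$ will reveal small singular values of $U$.

**Lemma 1.** *Fix $B\in\mathbb R^{K\times d}$, $b\ge0$ and an integer $q\ge1$.*

*(i) $\mathbb P\big(\Psi_b(VB)>e^{2qH}D_b(B)\big)\le e^{-q^2H}$.*

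*(ii) If $\|B\|_F^2\le4d$ and $40q/d\le b\le1$, then $\mathbb P\big(\Psi_b(VB)<e^{-6qH}D_b(B)\big)\le e^{-q^2H}$.*

The proof is in Appendix C.

### 5.2 From one pooling to all of them

We round $A$ at random to a sparse matrix by Maurey's empirical method (Pisier, 1981). Sparse matrices are few enough for a union bound. Unfortunately, the rounding error is much larger than the singular values we want to detect, so it cannot be treated as a perturbation.

Instead we observe that the expected squared determinant is a polynomial with nonnegative coefficients in the variance of the rounding. It is therefore log-convex in the logarithm of that variance. A lower bound at one variance and an upper bound at twice that variance then give a lower bound at every smaller variance.

**Proposition 3.** *There are absolute constants $C_0,d_0$ with the following property. Let $d\ge d_0$, $d\le K\le2d$ and $C_0d^{-1/3}\log^{5/3}d\le a\le1$. With probability at least $1-2e^{-d/2}$, every $A\in\mathbb R^{K\times d}$ with $\|A\|_{1,2}^2\le d$ satisfies*
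$$\Psi_{2a}(VA)\ge e^{ad/8}\,\Psi_{a/4}(VA).$$

This yields the converse of Theorem 2.

**Theorem 3.** *For all $K>d$ and $r\ge0$,*
$$\rho^{\rm pool}(d,K,r)\ge c\Big(1+\frac m{r+d^{2/3}\log^{5/3}(2d)}\Big).$$

Both proofs are in Appendix D. Up to logarithms, the scale $d^{2/3}$ thus plays two roles. It is the number of surplus covariates that a basis can absorb. It is also the number of extra pooled experiments that must be allowed before the worst case improves.

## 6 Discussion and the case of pairwise comparisons

### 6.1 Discussion of unknown variances

Our reductions use the variances, but rough estimates are enough. Suppose that a pilot phase gives $\hat\sigma_k/\sigma_k\in[1/\gamma,\gamma]$, and pool with $\hat\sigma$ in place of $\sigma$. The pooled covariates are still known exactly, and their variances are at most $\gamma^2$ times the nominal ones. The nominal optimum is at most $\gamma^2L^\star$. Theorem 2 therefore holds with an extra factor $\gamma^4$. Blocks of queries now form a problem with $d$ covariates and unknown variances, which is the setting of the fast algorithm of Fontaine et al. (2019).

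Conversely, Theorem 3 holds for all pooled bases at once, so choosing the basis from the data does not help. When $K\ge2d$, the loss of any such reduction can exceed $L^\star/T$ by a factor $d^{1/3}$, up to logarithms. Reduction to a basis is accurate when $K-d\ll d^{2/3}$, but it cannot replace algorithms designed for general $K$.

### 6.2 Pairwise comparisons

Consider a connected graph on $\{0,\dots,d\}$, where vertex $0$ is a known reference. An edge $\{x,y\}$ is the covariate $e_x-e_y$, with $e_0=0$, and has its own variance. Bases are spanning trees. Xu (2019) showed that a tree is E-optimal in this setting. For the A-criterion the price is logarithmic.

**Theorem 4.** *For every connected graph and all variances, $L_d^{\rm sel}\le C\log(2d)\,L^\star$. For the square grid with equal variances, $L_d^{\rm sel}\ge c\log(2d)\,L^\star$.*

The proof is in Appendix E.

## 7 Conclusion

We have determined, up to a logarithmic factor, the cost of turning an A-optimal design problem into one with $d+r$ linear experiments. For a basis it is $\widetilde\Theta(1+m/d^{2/3})$, which is polynomially smaller than the cost of selection when $K\ge2d$. Two gaps remain: the factor $\log^{5/3}d$ between Theorems 2 and 3, and the price of selecting exactly $d$ general covariates, which we only locate between $\sqrt m$ and $m$.

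## A Proofs for selection

### A.1 Proof of Proposition 1

Suppose that $n>d$ covariates remain, with optimal design $p$ and loss $L$. We show that one can be deleted at the cost of a factor
$$\gamma_n=\Big(1-\frac1n\Big)\Big(1+\frac1{n-d}\Big)\ge1.$$
This is clear if some $p_k=0$. Otherwise put $y_k=1-p_kv_k^\top\Omega(p)^{-1}v_k$, so that $\sum_ky_k=n-d$. If $y_k>0$, delete $k$ and renormalize the other weights. By the Sherman–Morrison formula and (1), the new loss is $(1-p_k)(1+p_k/y_k)L$.

The function $g(z)=z(1-z)/(\gamma_n-1+z)$ is concave on $(0,1)$, and $ng(1/n)=n-d$. Hence $\sum_kg(p_k)\le\sum_ky_k$, and some $k$ has $y_k\ge g(p_k)>0$. For this $k$ the new loss is at most $\gamma_nL$. The product of the $\gamma_n$ over $d+r<n\le K$ telescopes to the stated bound. $\square$

For the unit vertices of a regular simplex with unit variances, the uniform design has loss $d^2$. Any $d$ vertices have inverse Gram matrix $\frac d{d+1}(I+\mathbf 1\mathbf 1^\top)$. By (2), every basis has optimal loss $2d^3/(d+1)$, so the bound is attained.

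### A.2 Proof of Theorem 1

The upper bound is Proposition 1, and is trivial if $d+r>K$. For the lower bound we first record an estimate. If $V$ is a $d\times(d+m)$ standard Gaussian matrix with $2\le m\le d$, then $\mathbb E\operatorname{Tr}(VV^\top)^{-1}=d/(m-1)$. The uniform design and Markov's inequality give
$$\mathbb P\big(L^\star\le16d^2/m\big)\ge3/4. \tag{4}$$

Assume first that $K=2d$, and take $V$ Gaussian. We use a projection and trace argument, as in Friedland (2026). Put $k=r+\lceil3\sqrt d\rceil$. We may assume $k\le d/4$, since otherwise $\rho^{\rm sel}\ge1$ suffices.

Let $I,J\subset[K]$ be disjoint, with $|I|=d-k$ and $|J|=k+r\le2k$. Let $\Pi_I$ be the orthogonal projection onto $\{v_i:i\in I\}^\perp$. Then $\|\Pi_IV_J\|_F^2$ has law $\chi^2_{k(k+r)}$. We have $\mathbb P(\chi_N^2>4N)\le e^{-N/2}$, and there are at most $9^d$ pairs $(I,J)$. With probability at least $1-e^{-2d}$, all pairs therefore satisfy $\|\Pi_IV_J\|_F^2\le8k^2$.

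Let $p$ have finite loss and be supported in a set $S$ of size $d+r$. Put $b_j=p_j\Omega(p)^{-1}v_j$. Then $\sum_{j\in S}v_jb_j^\top=I_d$, and $\sum_j\|b_j\|\le\sqrt{L(p)}$ by Cauchy–Schwarz. Let $J$ consist of the $k+r$ indices of $S$ with smallest $\|b_j\|$, and let $I=S\setminus J$. Since $|I|\ge d/2$, we have $\|b_j\|\le2\sqrt{L(p)}/d$ on $J$. Therefore
$$k=\operatorname{Tr}\Pi_I=\sum_{j\in J}\langle b_j,\Pi_Iv_j\rangle\le\frac{2\sqrt{L(p)}}d\sqrt{2k}\sqrt{8k^2},$$
so that $L(p)\ge d^2/(64k)$. Together with (4), this gives a ratio at least $d/(1024k)$.

If $K>2d$, duplicate covariates. If $K<2d$, use the construction in dimension $m$ and add $d-m$ coordinate covariates in new directions. Every design of finite loss uses all of the new covariates, hence at most $m+r$ of the old ones. As the new variances tend to zero, $L^\star$ tends to its value in dimension $m$. $\square$

## B Proof of Proposition 2

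Write $\Omega=\Omega(p)$ and $p_R=\sum_{k\in R}p_k\le h/d$. Since $FF^\top=I$,
$$F_RF_R^\top=\sum_i(1-s_i^2)\theta_i\theta_i^\top.$$
Thus all $s_i\le1$, and at most $h$ of them are smaller than $1$. For $s_i<\zeta$ we have $(\zeta-s_i)^2\le\zeta^2(1-s_i)^2\le\zeta^2(1-s_i^2)$, so
$$\|Z\|_F^2=\sum_{i:\,s_i<\zeta}\frac{(\zeta-s_i)^2}{1-s_i^2}\le h\zeta^2.$$
By Cauchy–Schwarz, $\|A_j\|_1\le\sqrt{p_j}+\sqrt{p_R}\,\|Z_j\|$ for $j\in S$. The triangle inequality gives
$$\|A\|_{1,2}\le1+\sqrt{p_R}\,\|Z\|_F\le1+\frac{\zeta h}{\sqrt d}=1+\frac h{d^{2/3}}.$$

Next, $VA=\Omega^{1/2}U$ with $U=F_S+F_RZ=\sum_i\max(s_i,\zeta)\theta_i\phi_i^\top$. For $s\in[0,1]$, considering the cases $s<\zeta$ and $s\ge\zeta$ shows that $\max(s,\zeta)^{-2}\le1+(1-s^2)/\zeta^2$. Hence $(UU^\top)^{-1}\preccurlyeq I+\zeta^{-2}F_RF_R^\top$. Using (1),
$$\operatorname{Tr}(VAA^\top V^\top)^{-1}\le L^\star+\zeta^{-2}\sum_{k\in R}p_k\|\Omega^{-1}v_k\|^2=\Big(1+\frac{p_R}{\zeta^2}\Big)L^\star\le\Big(1+\frac h{d^{2/3}}\Big)L^\star.\qquad\square$$

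## C Concentration arguments

We prove Lemma 1. For a fixed matrix $M$ with $d-k$ columns, Gram–Schmidt orthogonalization shows that the Gram determinant of $VM$ has the law of $\det(M^\top M)\prod_{i=k+1}^d\chi_i^2$, with independent factors. We also use
$$\mathbb E(\chi_i^2/i)^q=\prod_{l=0}^{q-1}\Big(1+\frac{2l}i\Big)\le e^{q^2/i},\qquad \mathbb E(\chi_i^2/i)^{-q}=\prod_{l=1}^{q}\Big(1-\frac{2l}i\Big)^{-1}\le e^{4q^2/i},$$
where the second bound requires $i\ge4q$.

*Proof of (i).* The rows of $VB+\sqrt b\,G$ are independent with law $\mathcal N(0,B^\top B+bI)$. Its squared determinant thus has the law of $D_b(B)\prod_{i\le d}\chi_i^2/i$. Jensen's inequality gives $\mathbb E\,\Psi_b(VB)^q\le e^{q^2H}D_b(B)^q$, and Markov's inequality concludes. $\square$

*Proof of (ii).* Expand $\det(U+\sqrt b\,G)$ according to the set $J$ of columns taken from $G$. Distinct terms are uncorrelated, so
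$$\Psi_b(U)=\sum_{J\subset[d]}b^{|J|}\,|J|!\,\det(U_{J^c}^\top U_{J^c}). \tag{5}$$
Consequently $\Psi_b(VB)/D_b(B)=\sum_J\pi_J\xi_J$, where $\xi_J$ has the law of $\prod_{i=|J|+1}^d\chi_i^2/i$ and
$$\pi_J=\frac{b^{|J|}\det(B_{J^c}^\top B_{J^c})}{\det(B^\top B+bI)}.$$

Let $\lambda_i$ be the eigenvalues of $B^\top B$. Then $\sum_J\pi_Jz^{|J|}=\prod_i(\lambda_i+bz)/(\lambda_i+b)$. So $\pi$ is a probability distribution under which $|J|$ is distributed as a sum of independent Bernoulli variables. By convexity, its mean is
$$\nu=\sum_i\frac b{\lambda_i+b}\ge\frac{db}{4+b}\ge8q.$$
Chebyshev's inequality gives $\pi(|J|<4q)\le4/\nu\le1/2$.

Hence $\Psi_b(VB)/D_b(B)\ge\bar\xi/2$, where $\bar\xi$ is a fixed convex combination of the $\xi_J$ with $|J|\ge4q$. By convexity, $\mathbb E\,\bar\xi^{-q}\le e^{4q^2H}$, so $\mathbb P(\bar\xi<e^{-5qH})\le e^{-q^2H}$. Finally $e^{-5qH}/2\ge e^{-6qH}$. $\square$

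## D Analysis of the lower bound for pooling

### D.1 Proof of Proposition 3

Set
$$\ell=\lceil\log_2(16d)\rceil,\qquad t=\lceil4\ell/a\rceil,\qquad q=\lceil\sqrt{10dt}\,\rceil,\qquad\kappa=6qH.$$
Then $2\ell\kappa\le C\sqrt{d/a}\,\log^{5/2}d$. For $C_0$ large enough we therefore have
$$2\ell\kappa\le ad/8. \tag{6}$$
In particular $ad\ge40q$.

**Step 1: a finite family.** For an integer $s\ge1$, let $\mathcal N_s$ be the set of $K\times d$ matrices obtained as follows. Choose positive integers $n_j$ with $\sum_jn_j^2\le4d$, and let column $j$ be an average of $sn_j^2$ vectors from $\{0,\pm n_je_1,\dots,\pm n_je_K\}$.

Every such matrix $B$ has $\|B\|_F^2\le4d$. Since $\sum_jn_j\le2d$, there are at most $4^d$ sequences $(n_j)$, so $|\mathcal N_s|\le4^d(2K+1)^{4ds}$. For large $d$ this gives $2|\mathcal N_t|+|\mathcal N_{2t}|\le e^{9dtH}$. By Lemma 1, outside an event of probability $e^{-dtH}$,
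$$\begin{aligned}\Psi_b(VB)&\le e^{\kappa}D_b(B)&&\text{for all }B\in\mathcal N_t,\ b\in\{a/4,a\},\\ \Psi_a(VB)&\ge e^{-\kappa}D_a(B)&&\text{for all }B\in\mathcal N_{2t}.\end{aligned} \tag{7}$$
Also $\mathbb P(\|V\|>\sqrt d+\sqrt K+x)\le e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13), so $\|V\|^2\le16d$ outside an event of probability $e^{-d/2}$.

Fix $V$ with these properties. Fix any $A$ with $\|A\|_{1,2}^2\le d$, and put $U=VA$.

**Step 2: random rounding.** Let $n_j=\max(1,\lceil\|A_j\|_1\rceil)\le1+\|A_j\|_1$, so that $\sum_jn_j^2\le4d$. Consider the random vector equal to $n_j\operatorname{sign}(A_{kj})e_k$ with probability $|A_{kj}|/n_j$ for each $k$, and to $0$ otherwise. Its mean is $A_j$. Write its covariance as $n_j^2\Sigma_j$; then $\operatorname{Tr}\Sigma_j\le1$.

Let column $j$ of $B^{(s)}$ be the average of $sn_j^2$ independent copies of this vector, independently over $j$. Then $B^{(s)}\in\mathcal N_s$, and its column $j$ has mean $A_j$ and covariance $\Sigma_j/s$. We claim that
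$$D_b(A)\le\mathbb E\,D_b(B^{(s)})\le D_{b+1/s}(A). \tag{8}$$

Indeed, $D_b(B)/d!$ is the Gram determinant of the vectors $(B_j,\sqrt b\,e_j)\in\mathbb R^{K+d}$. Given the other vectors, it is proportional to the squared distance from vector $j$ to their span. The centered noise in $B_j$ increases the expectation of this squared distance by an amount in $[0,1/s]$. Replacing $\sqrt b$ by $\sqrt{b+1/s}$ in vector $j$ increases it by exactly $1/s$, because $(0,e_j)$ is orthogonal to the other vectors. Treating the columns one at a time proves (8).

**Step 3: a polynomial with nonnegative coefficients.** Suppose that a $d\times d$ matrix has independent columns with second moment matrices $M_1,\dots,M_d$. Its squared determinant is a quadratic form in each column. Its expectation is therefore a multilinear function $\mathcal D(M_1,\dots,M_d)$, the mixed discriminant. This function is nonnegative on positive semidefinite arguments, and hence nondecreasing in each of them. Define
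$$Q(b,z)=\mathcal D\big((U_jU_j^\top+bI+zV\Sigma_jV^\top)_{j\le d}\big).$$
This is a polynomial in $(b,z)$ with nonnegative coefficients. It satisfies $Q(b,0)=\Psi_b(U)$ and $Q(b,1/s)=\mathbb E\,\Psi_b(VB^{(s)})$. Averaging (7) over the rounding and using (8), we obtain
$$\begin{aligned}Q(a,1/(2t))&\ge e^{-\kappa}D_a(A),\\ Q(a,1/t)&\le e^{\kappa}D_{a+1/t}(A),\\ \Psi_{a/4}(U)\le Q(a/4,1/t)&\le e^{\kappa}D_{a/4+1/t}(A).\end{aligned} \tag{9}$$

**Step 4: extrapolation.** The function $f(x)=\log Q(a,2^{-x}/t)$ is the logarithm of a sum of exponentials, so it is convex. Hence
$$f(\ell)\ge\ell f(1)-(\ell-1)f(0).$$
On the other hand, $(2^{-\ell}/t)V\Sigma_jV^\top\preccurlyeq I/t\preccurlyeq aI$, so $f(\ell)\le\log\Psi_{2a}(U)$ by monotonicity.

Let $\lambda_i$ be the eigenvalues of $A^\top A$. Combining these two inequalities with (9),
$$\log\frac{\Psi_{2a}(U)}{\Psi_{a/4}(U)}\ge-2\ell\kappa-\sum_i\Big[(\ell-1)\log\frac{\lambda_i+a+1/t}{\lambda_i+a}+\log\frac{\lambda_i+a/4+1/t}{\lambda_i+a}\Big].$$
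Since $\log y\le y-1$ and $\ell/t\le a/4$, each bracket is at most
$$\frac{\ell/t-3a/4}{\lambda_i+a}\le-\frac a{2(\lambda_i+a)}.$$
Moreover $\sum_i\lambda_i\le\|A\|_{1,2}^2\le d$, so $\sum_i(\lambda_i+a)^{-1}\ge d/(1+a)\ge d/2$. The logarithm of the ratio is thus at least $ad/4-2\ell\kappa$, which is at least $ad/8$ by (6). $\square$

### D.2 Proof of Theorem 3

Duplicating covariates changes neither $\mathcal E$ nor $L^\star$, so assume $K=d+m$. Put
$$a=\max(C_0,40)\,\frac{r+d^{2/3}\log^{5/3}(2d)}d.$$
If $d$ is bounded, $m=1$ or $a>1$, the bound $\rho^{\rm pool}\ge1$ suffices. Otherwise fix $V$ satisfying both the conclusion of Proposition 3 and the event in (4).

Take $\bar A\in\mathbb R^{K\times(d+r)}$ with $\|\bar A\|_{1,2}^2=d$ and $V\bar A$ of rank $d$. Let $A$ consist of $d$ columns of $\bar A$ such that $U=VA$ is invertible. Let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $(UU^\top)^{-1}$. The other columns add to $UU^\top$ a positive semidefinite matrix of rank at most $r$. By interlacing,
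$$\operatorname{Tr}(V\bar A\bar A^\top V^\top)^{-1}\ge\tau:=\sum_{i>r}\mu_i.$$

Suppose that $\tau\le1/(8a)$. Let $E_k$ be the $k$-th elementary symmetric polynomial of the $\mu_i$, and put $\alpha_k=(2a)^kk!\,E_k$. By (5),
$$\Psi_{2a}(U)=\det(U)^2\sum_k\alpha_k,\qquad\Psi_{a/4}(U)=\det(U)^2\sum_k8^{-k}\alpha_k.$$
Every set of $k+1$ indices contains at least $k+1-r$ indices larger than $r$. Hence $(k+1-r)E_{k+1}\le\tau E_k$, an inequality of Guruswami and Sinop (2012). For $k\ge2r$ it gives $\alpha_{k+1}\le4a\tau\alpha_k\le\alpha_k/2$. Therefore
$$\sum_k\alpha_k\le2\sum_{k\le2r}\alpha_k\le2\cdot64^r\sum_k8^{-k}\alpha_k.$$
This contradicts Proposition 3, because $ad/8\ge5r+5>\log(2\cdot64^r)$.

So $\tau>1/(8a)$, and (3) gives $L^{\rm pool}_{d+r}\ge d/(8a)$. Since $L^\star\le16d^2/m$, the price is at least $m/(128ad)$. Combined with $\rho^{\rm pool}\ge1$, this proves the theorem. $\square$

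## E Analysis of pairwise comparisons

By (2), a spanning tree has optimal loss $(\sum_e\sigma_e\sqrt{n_e})^2$, where $n_e$ is the number of vertices whose path to $0$ uses the edge $e$.

### E.1 Proof of the upper bound in Theorem 4

Let $\delta$ be the shortest-path metric with edge lengths $\sigma_e$. For $x\in[d]$, put $R_x=\delta(x,0)$ and $N_x(s)=|\{y\in[d]:\delta(x,y)\le s\}|$. We compare both losses with
$$\Lambda=\sum_{x\in[d]}\int_0^{R_x}N_x(s)^{-1/2}\,ds.$$

**The optimal loss is at least $\Lambda^2/(4H)$.** View each edge as a segment of length $\sigma_e$. For a point $y$ of this metric graph, define $\varphi(y)\in\mathbb R^d$ by
$$\varphi(y)_x=\int_{\min(\delta(x,y),R_x)}^{R_x}N_x(2s)^{-1/2}\,ds.$$
Then $\varphi(0)=0$, and $\varphi$ is piecewise linear along the edges. If $x$ is the $i$-th closest vertex of $[d]$ to $y$, the triangle inequality gives $N_x(2\delta(x,y))\ge i$. Hence $\|\varphi'(y)\|^2\le H$ almost everywhere.

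The matrix $W$ with columns $\varphi(1),\dots,\varphi(d)$ thus satisfies $\|Wv_e\|^2\le H$ for every edge. For any design $p$ of finite loss, Cauchy–Schwarz gives
$$\Lambda/2\le\operatorname{Tr}W\le\sqrt{\operatorname{Tr}(W\Omega(p)W^\top)\,L(p)}\le\sqrt{H\,L(p)}.$$

**Some tree has loss at most $C\Lambda^2$.** Consider nonnegative flows $f$ on the oriented edges that send one unit from each vertex to $0$. The cost $\sum_e\sigma_e\sqrt{f_e}$ is concave and nondecreasing. It is therefore minimized at an extreme point of the flow polyhedron, and such a point is supported on a spanning tree. So it suffices to find any flow of cost at most $C\Lambda$. We use random aggregation, in the manner of Gupta et al. (2003).

Let $S_0=[d]$, and obtain $S_{i+1}$ by keeping each element of $S_i$ independently with probability $1/16$. Put $\delta_i(y)=\delta(y,S_{i+1}\cup\{0\})$. At stage $i\ge0$, each $y\in S_i$ sends its whole current load along a shortest path to a nearest point of $S_{i+1}\cup\{0\}$. All the mass reaches $0$ after finitely many stages, almost surely.

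Let $h_i(x)$ be the distance travelled at stage $i$ by the unit that started at $x$. The square root is subadditive, and $\sqrt w\le4^i+4^{-i}w$. The cost is therefore at most
$$\sum_i\Big(4^i\sum_{y\in S_i}\delta_i(y)+4^{-i}\sum_xh_i(x)\Big).$$
The triangle inequality gives $h_i(x)\le\delta_i(x)+\sum_{j<i}h_j(x)$. Multiplying by $4^{-i}$ and summing, we get $\sum_i4^{-i}h_i(x)\le\frac32\sum_i4^{-i}\delta_i(x)$.

Now bound $\delta_i(x)$ by the distance from $x$ to $(S_{i+1}\setminus\{x\})\cup\{0\}$. This distance is independent of the event $x\in S_i$, which has probability $16^{-i}$. The expected cost is thus at most
$$\frac52\sum_x\int_0^{R_x}\sum_{i\ge0}4^{-i}\big(1-16^{-i-1}\big)^{N_x(s)-1}\,ds.$$
Since $(1-\theta)^{N-1}\le\min(1,1/(N\theta))$, the inner sum is at most $CN_x(s)^{-1/2}$. The expected cost is at most $C\Lambda$, which proves the upper bound. $\square$

### E.2 Proof of the lower bound in Theorem 4

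Take the square grid with $d+1$ vertices and unit variances. We may assume that $d$ is large. The diagonal entries of $(VV^\top)^{-1}$ are the effective resistances to vertex $0$, and all effective resistances in this grid are $O(\log d)$ (Chandra et al., 1996). The uniform design therefore gives $L^\star\le Cd^2\log d$.

Fix a spanning tree and an integer $1\le s\le\sqrt d/10$. We claim that
$$\sum_e\min(n_e/s,\,s)\ge d/200. \tag{10}$$
The edges with $n_e\ge s^2$ form, together with $0$, a subtree with $h$ edges. If $h\ge d/(200s)$, these edges alone give (10).

Otherwise, a tour of the subtree shows that it is covered by at most $2h/s+1$ balls of radius $s$. A ball of radius $2s$ has at most $13s^2$ vertices. So at most $26hs+13s^2\le d/2$ vertices lie within distance $s$ of the subtree. The path to $0$ of each other vertex uses at least $s$ edges with $n_e<s^2$. The sum of $n_e$ over these edges is thus at least $ds/2$, and (10) follows again.

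Sum (10) over the powers of two $s\le\sqrt d/10$, and use $\sum_{j\ge0}\min(n/2^j,2^j)\le4\sqrt n$. This gives $\sum_e\sqrt{n_e}\ge cd\log d$. Hence $L_d^{\rm sel}\ge cd^2\log^2d$, which exceeds $L^\star$ by a factor of order $\log d$. $\square$
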